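# Sharp tail bounds for almost-everywhere stable algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a training-stable learning algorithm must generalize. Kutin and Niyogi proved an exponential bound for stability parameters $\beta=O(1/m)$ and $\delta=e^{-\Omega(m)}$. We prove a bound for every $m$, $\beta$ and $\delta$, using only the cross-validation half of their hypothesis. For costs in $[0,1]$, it is the sum of a Gaussian term, a term exponential in $\tau/\beta$, and a term of order $\delta/\tau^2$, where $\tau$ is the deviation.

All three terms are attained by training-stable algorithms, up to absolute constants. We also find the exact constant in the Gaussian exponent, which is $2$, and the exact coefficient of $\delta/\tau^2$, which is $1$.

## 1 Introduction

Many learning algorithms are insensitive to a change of one example on most training sets, but not on all of them. A theory of stability for such algorithms has to say what the exceptional training sets cost.

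Kutin and Niyogi [8] introduced *training stability* for this purpose. It has two parts, cross-validation (CV) stability and overlap stability. Each requires a certain change in cost to be at most $\beta$, except with probability $\delta$. Their main theorem [8, Theorem 4.4] assumes costs in $[0,M]$, $\beta=\lambda/m$ and $\delta=e^{-Km}$. For large $m$, and for $\tau$ in a restricted range, it bounds the generalization error by
$$\Pr(|\mathrm{gen}(S)|>\tau)\le 4\exp\left(-\frac{m\tau^2}{1440(\lambda+M)^2}\right).$$

Most later progress concerns the uniform stability of Bousquet and Elisseeff [1], which allows no exceptions. After the work of Feldman and Vondrák [7] and of Bousquet, Klochkov and Zhivotovskiy [2], Nguyen-Cung and Nguyen [10, 11] obtained the rate $\beta\ln(1/\eta)+M\sqrt{\ln(1/\eta)/m}$ at confidence $1-\eta$. This rate is optimal [6, 11].

Less is known for distribution-dependent notions. Second-moment arguments [1] give tails that are polynomial in all the parameters. Lei et al. [9] obtain mixed exponential and polynomial tails under a different hypothesis, a random envelope for the effect of a replacement. Closest to our setting, Yuan and Li [14] bound the $L_q$ norm of the generalization error by $O(q\gamma_q\ln m+M\sqrt{q/m})$, where $\gamma_q$ measures stability in $L_q$.

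Our main result is Theorem 4.3. It shows that CV stability alone gives, for all values of the parameters,
$$\Pr(|\mathrm{gen}(S)|>\tau)\le 2\exp\left(-\frac{m\tau^2}{8M^2}\right)+4\exp\left(-\frac{\tau}{24\beta}\right)+\frac{28\,\delta M^2}{\tau^2}.\tag{1}$$
Thus the optimal rate for uniform stability persists, with the single extra term $M\sqrt{\delta/\eta}$.

The moment bounds above do not give (1), even if their factor $\ln m$ is removed. Here $\gamma_q$ can be of order $\beta+M\delta^{1/q}$. Take $M=1$, $\beta=m^{-1/2}$, $\tau=m^{-1/4}$ and $\delta=m^{-a}$, with $a>1$. Markov's inequality at order $q$ then gives no better than the order $m^{-q/4}+m^{q/4-a}\ge m^{-a/2}$. Inequality (1) gives $m^{1/2-a}$, which is the true order.

Section 2 contains the probabilistic tools, and Section 3 the definitions of stability. We prove the main theorem in Section 4. In Section 5 we construct algorithms that match each term of (1), and we show that two of the constants in Theorem 4.3 are exact. Section 6 lists what remains open.

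**Note 1.1** We use the obstacle method of Ouyang, Spector and Stockdale [13]. It was applied to second-order Riesz transforms in Gaussian space by Chen, Chewi, Lu and Zhang [4], and to product spaces and uniform stability by Nguyen-Cung and Nguyen [11]. Up to constants, Theorem 2.4 is a dual form of the estimates in [11], and we prove it to obtain explicit constants. Our contributions are the representation of the generalization error in Section 4, the tail bound it yields, and the lower bounds involving $\delta$.

## 2 Preliminaries

Let $D$ be a distribution on a space $Z$ of examples, and let $S=(z_1,\dots,z_m)\sim D^m$, with $m\ge2$. A learning algorithm $\mathcal A$ maps $S$ to a classifier $f_S$. Its cost $c(f_S,z)\in[0,M]$ is assumed measurable in $(S,z)$. Deleting the $i$th entry of $S$ gives $S^i$, and replacing it by $u$ gives $S^{i,u}$.

**Definition 2.1** We write $\mathrm{Err}_D(h)=\mathbf E_{z\sim D}\,c(h,z)$, and $\mathrm{Err}_S(h)$ for the average cost of $h$ on $S$. The *generalization error* is
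$$\mathrm{gen}(S)=\mathrm{Err}_D(f_S)-\mathrm{Err}_S(f_S).$$

On $L_2(D^m)$, let $\mathbf E_i$ integrate out $z_i$, and set
$$d_i=I-\mathbf E_i,\qquad L=\sum_i d_i.$$
The Hoeffding decomposition [12, Section 8.3] splits $L_2(D^m)$ into orthogonal subspaces $\mathcal H_J$, indexed by $J\subseteq\{1,\dots,m\}$, with $\mathcal H_\emptyset$ the constants. On $\mathcal H_J$, the operator $d_i$ is the identity if $i\in J$ and zero otherwise. So $L$ multiplies $\mathcal H_J$ by $|J|$. Let $L^{-1}$ divide by $|J|$ when $J\ne\emptyset$, and vanish on constants.

These operators are self-adjoint and commute. We have $\mathbf E(vLv)\ge\mathrm{Var}(v)$ and $\sum_{i,j}\|d_id_jv\|_2^2=\|Lv\|_2^2$. By Cauchy–Schwarz,
$$\sum_{i\ne j}\|d_id_jv\|_2\le m\|Lv\|_2.\tag{2}$$

### 2.1 Substitutes for McDiarmid's inequality

We need two concentration results. Neither assumes bounded differences.

**Lemma 2.2** *Let $b_1,\dots,b_m$ be functions of $S$ with values in $[0,M]$, and let $W=\frac1mL^{-1}\sum_id_ib_i$. Then, for $t>0$,*
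$$\Pr(|W|>t)\le2e^{-2mt^2/M^2}.$$

**Proof:** We average over orderings, as in the formula for the Shapley value. Given an ordering $\pi$ of the indices, let $Q_i^\pi$ integrate out all coordinates that come after $i$. On $\mathcal H_J$, the operator $Q_i^\pi d_i$ is the identity if $i$ is the last element of $J$, and zero otherwise. Its average over $\pi$ is therefore $L^{-1}d_i$. Hence $mW$ is the average over $\pi$ of
$$\sum_i\left(Q_i^\pi b_i-\mathbf E_iQ_i^\pi b_i\right).$$

Taken in the order $\pi$, these summands are martingale differences. Given the past, each lies in an interval of length $M$. By Hoeffding's lemma, the moment generating function of the sum at $\theta$ is at most $e^{m\theta^2M^2/8}$. Jensen's inequality gives the same bound for $mW$, and the Chernoff bound finishes the proof. ∎

For an array $A=(A_{ij})_{i\ne j}$ of functions in $L_2(D^m)$, define
$$TA=\frac1mL^{-1}\sum_{i\ne j}d_id_jA_{ij}.$$
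The operator $T$ is linear, and every $w\in L_2(D^m)$ satisfies
$$\mathbf E(w\,TA)=\frac1m\sum_{i\ne j}\mathbf E\left(A_{ij}\,d_id_jL^{-1}w\right).\tag{3}$$

**Lemma 2.3** *Suppose $0\le w\le2\ell$ and $\mathbf Ew=s<\ell$. Then there is $v\in L_2(D^m)$ such that $w'=w-Lv$ satisfies $0\le w'\le\ell$ and $\mathbf Ew'=s$, and*
$$\sum_{i\ne j}\|d_id_jv\|_1\le4ms.$$

**Proof:** On the cone $\{v\in L_2:v\ge0\}$, consider the continuous convex functional
$$\Phi(v)=\tfrac12\mathbf E(vLv)+\mathbf E((\ell-w)v)\ \ge\ \tfrac12\mathrm{Var}(v)-\|w\|_2\sqrt{\mathrm{Var}(v)}+(\ell-s)\mathbf Ev.$$
Its sublevel sets in the cone are bounded, so it has a minimizer $v$.

Varying $v$ in nonnegative directions gives $Lv+\ell-w\ge0$. Rescaling $v$ gives $\mathbf E((Lv+\ell-w)v)=0$. Thus $w'\le\ell$, with equality on $\Omega=\{v>0\}$. Off $\Omega$ we have $Lv=-\sum_i\mathbf E_iv\le0$, so $w'\ge w\ge0$ there. Since $\mathbf ELv=0$, we have $\mathbf Ew'=s$, and therefore $\Pr(\Omega)\le s/\ell$.

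On $\Omega$, $Lv=w-\ell$ lies in $[-\ell,w/2]$. Off $\Omega$, it lies in $[-\ell,0]$. Consequently
$$\mathbf E(Lv)_-=\mathbf E(Lv)_+\le s/2,\qquad\|Lv\|_2^2\le\ell s.$$

We now bound the negative parts of $d_id_jv$. By Cauchy–Schwarz and (2),
$$\sum_{i\ne j}\mathbf E\left(1_\Omega(d_id_jv)_-\right)\le\sqrt{s/\ell}\cdot m\sqrt{\ell s}=ms.$$
Off $\Omega$, we have $d_id_jv=\mathbf E_i\mathbf E_jv-\mathbf E_iv-\mathbf E_jv\ge-\mathbf E_iv-\mathbf E_jv$. Hence
$$\sum_{i\ne j}\mathbf E\left(1_{\Omega^c}(d_id_jv)_-\right)\le2m\,\mathbf E(Lv)_-\le ms.$$
Each $d_id_jv$ has mean zero, so its $L_1$ norm is twice the mean of its negative part. ∎

**Theorem 2.4** *Every array satisfies $\|TA\|_2\le\max_{i\ne j}\|A_{ij}\|_2$. If $\beta>0$ and $|A_{ij}|\le\beta$ for all $i\ne j$, then, for every real $x$,*
$$\Pr(|TA|>x)\le2\cdot2^{(\beta-x)/(4\beta)}.$$

**Proof:** The first claim follows from (3), Cauchy–Schwarz and (2), because $\|LL^{-1}w\|_2\le\|w\|_2$.

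For the second, let $B=\{TA>x\}$, and suppose $s=\Pr(B)>0$. Let $n\ge0$ be the least integer with $2^{-n}\le2s$. Then $s<2^{-k}$ for $1\le k\le n$, so $n\le\log_2(1/s)$.

Start from $w_0=1_B$, and apply Lemma 2.3 with $\ell=2^{-k}$ for $k=1,\dots,n$. We obtain
$$1_B=w_n+\sum_{k=1}^nLv_k,\qquad0\le w_n\le2s,\qquad\mathbf Ew_n=s.$$
Since $\|w_n-s\|_2\le s$, inequality (2) gives $\sum_{i\ne j}\|d_id_jL^{-1}w_n\|_1\le ms$. Adding the contributions of the $v_k$,
$$\sum_{i\ne j}\|d_id_jL^{-1}1_B\|_1\le ms\left(1+4\log_2(1/s)\right).$$
Now (3) gives $xs\le\mathbf E(1_B\,TA)\le\beta s(1+4\log_2(1/s))$. So $s\le2^{(\beta-x)/(4\beta)}$. The same argument applies to $-A$. ∎

## 3 Notions of stability

The following definitions are from [8]. Each condition is required for every $i$, with probability at least $1-\delta$ over $(S,u)\sim D^{m+1}$.

**Definition 3.1** The algorithm $\mathcal A$ is *$(\beta,\delta)$-CV-stable* if $|\xi_i(S,u)|\le\beta$, where
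$$\xi_i(S,u)=c(f_S,u)-c(f_{S^{i,u}},u).$$

**Definition 3.2** It is *$(\beta,\delta)$-overlap-stable* if $|\mathrm{Err}_{S^i}(f_S)-\mathrm{Err}_{S^i}(f_{S^{i,u}})|\le\beta$. It is *$(\beta,\delta)$-training-stable* if it is both CV-stable and overlap-stable with these parameters.

**Definition 3.3** It is *weakly $(\beta,\delta)$-hypothesis-stable* if $\sup_z|c(f_S,z)-c(f_{S^{i,u}},z)|\le\beta$.

Weak hypothesis stability implies training stability, which implies CV stability. Our examples will use the following fact.

**Fact 3.4** *If $\mathrm{Err}_S(f_S)$ is almost surely constant, then $\mathcal A$ is $(\frac M{m-1},0)$-overlap-stable.*

Indeed, $(m-1)\mathrm{Err}_{S^i}(f_S)=m\,\mathrm{Err}_S(f_S)-c(f_S,z_i)$, and the same identity holds for $S^{i,u}$.

## 4 CV stability and generalization error

The proof of Theorem 4.3 has three parts.

1. Lemma 4.1: $\mathrm{gen}(S)$ is the sum of an average of martingales and an expression that is *linear* in the differences $\xi_i$.
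2. Lemma 4.2: splitting each $\xi_i$ into a small part and a rare part splits this expression in the same way.
3. The results of Section 2.1 bound the resulting pieces.

We never ask that all the replacements be well behaved at once. This is why no power of $m$ multiplies $\delta$.

Let $u,z\sim D$ be independent of each other and of $S$. As in [2], we use the functions
$$b_i(S)=\mathbf E_u\,c(f_{S^{i,u}},z_i)\in[0,M].$$
Let $W$ be the corresponding variable of Lemma 2.2. For $i\ne j$, define
$$A_{ij}(S)=\mathbf E_u\,\xi_j(S^{i,u},z_i),\tag{4}$$
and let
$$R(S)=\frac1m\sum_i\mathbf E_{u,z}\left(\xi_i(S,z)-\xi_i(S^{i,u},z)+\xi_i(S^{i,u},z_i)\right).\tag{5}$$

**Lemma 4.1** *For every learning algorithm, $\mathrm{gen}(S)=R-W-TA$ almost surely.*

**Proof:** We have $\mathbf E_ib_i=\mathbf E_u\mathrm{Err}_D(f_{S^{i,u}})$. As in [8, Theorem 3.16], the identity $(S^{i,u})^{i,z}=S^{i,z}$ gives
$$\mathbf E_{u,z}\left(\xi_i(S,z)-\xi_i(S^{i,u},z)\right)=\mathrm{Err}_D(f_S)-\mathbf E_ib_i.$$
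Since $(S^{i,u})^{i,z_i}=S$, we also have
$$\mathbf E_u\,\xi_i(S^{i,u},z_i)=b_i-c(f_S,z_i).$$
Adding these and averaging over $i$ gives $R=\mathrm{gen}(S)+F/m$, where $F=\sum_id_ib_i$.

For $j\ne i$, the function
$$b_i-A_{ij}=\mathbf E_u\,c\left(f_{(S^{i,u})^{j,z_i}},z_i\right)$$
does not depend on $z_j$. Hence $d_jb_i=d_jA_{ij}$. Using $d_i^2=d_i$, we get
$$LF=\sum_{i,j}d_id_jb_i=F+\sum_{i\ne j}d_id_jA_{ij}.$$
Because $\mathbf EF=0$, applying $\frac1mL^{-1}$ gives $F/m=W+TA$. ∎

**Lemma 4.2** *If $\mathcal A$ is $(\beta,\delta)$-CV-stable, then $A=A'+A''$ and $R=R'+R''$, where*
$$|A'_{ij}|\le\beta,\qquad|R'|\le3\beta,\qquad\|A''_{ij}\|_2^2\le\delta M^2,\qquad\|R''\|_1\le3\delta M.$$

**Proof:** Let $\xi_i'=\xi_i1_{\{|\xi_i|\le\beta\}}$ and $\xi_i''=\xi_i-\xi_i'$. Define $A',R'$ and $A'',R''$ by substituting $\xi'$ and $\xi''$ in (4) and (5). The first two bounds are immediate.

Each of the pairs $(S,z)$, $(S^{i,u},z)$ and $(S^{i,u},z_i)$ has law $D^{m+1}$. Under this law, every $\xi''_j$ is bounded by $M$ and is nonzero with probability at most $\delta$. Jensen's inequality gives the last two bounds. ∎

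The main theorem follows. When $\beta=0$, we read $e^{-t/\beta}$ as $0$.

**Theorem 4.3** *Suppose $\mathcal A$ is $(\beta,\delta)$-CV-stable. Then, for all $t_1,t_2,t_3,t_4>0$,*
$$\Pr\left(|\mathrm{gen}(S)|>t_1+t_2+t_3+t_4\right)\le2e^{-2mt_1^2/M^2}+4e^{-t_2/(6\beta)}+\frac{\delta M^2}{t_3^2}+\frac{3\delta M}{t_4}.$$
*In particular, (1) holds for every $\tau>0$.*

**Proof:** By Lemmas 4.1 and 4.2,
$$\mathrm{gen}(S)=-W+(R'-TA')-TA''+R''.$$
Lemma 2.2 bounds $\Pr(|W|>t_1)$. The second piece vanishes if $\beta=0$. Otherwise Theorem 2.4 gives
$$\Pr(|R'-TA'|>t_2)\le\Pr(|TA'|>t_2-3\beta)\le4\cdot2^{-t_2/(4\beta)}\le4e^{-t_2/(6\beta)}.$$
Theorem 2.4 also gives $\|TA''\|_2^2\le\delta M^2$. By Markov's inequality,
$$\Pr(|TA''|>t_3)\le\frac{\delta M^2}{t_3^2},\qquad\Pr(|R''|>t_4)\le\frac{3\delta M}{t_4}.$$
A union bound proves the first claim.

For (1), we may assume $\tau\le M$, since $|\mathrm{gen}(S)|\le M$. Take each $t_k=\tau/4$ and use $M/\tau\le M^2/\tau^2$. ∎

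### 4.1 Weak hypothesis stability

In [8], weak hypothesis stability and training stability lead to bounds that differ only in their constants. The next theorem, together with Theorem 5.4, separates the two notions. When $\beta$ is of order $M/m$, the stronger notion replaces $\delta M^2/\tau^2$ by $\delta M/\tau$. The proof uses an exchangeable pair, in the manner of Chatterjee [3].

**Theorem 4.4** *Suppose $\mathcal A$ is weakly $(\beta,\delta)$-hypothesis-stable, and let $\gamma=2\beta+M/m$. Then, for $\tau>0$,*
$$\Pr(|\mathrm{gen}(S)|>\tau)\le3\exp\left(-\frac{\tau^2}{8M\gamma}\right)+\frac{4\delta M}\tau.$$

**Proof:** Put $\theta=\tau/(4M\gamma)$ and $y=\theta\tau/2$. We may assume $y\ge1$ and $\tau\le M$. These imply $\beta\le\tau/16$.

Choose $i$ uniformly and $u\sim D$. Let $X=\mathrm{gen}(S)$ and $Y=c(f_S,u)-c(f_S,z_i)$, so that $\mathbf E(Y\mid S)=X$. Interchanging $u$ and $z_i$ gives a pair $(X',Y')$ with the same law. With probability at least $1-\delta$, we have both $|X-X'|\le\gamma$ and $|Y+Y'|\le2\beta$.

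Let $\psi(x)=\min\{1,e^{\theta(x-\tau)}\}$. On the event just described,
$$\begin{aligned}Y\psi(X)+Y'\psi(X')&=Y(\psi(X)-\psi(X'))+(Y+Y')\psi(X')\\&\le M\theta\gamma\,(\psi(X)+\psi(X'))+2\beta\psi(X').\end{aligned}$$
Off that event, the left side is at most $2M$. Taking expectations,
$$\mathbf E(X\psi(X))\le(M\theta\gamma+\beta)\,\mathbf E\psi(X)+\delta M\le\tfrac\tau2\,\mathbf E\psi(X)+\delta M.$$
For every $x$, we have $(x-\frac\tau2)\psi(x)\ge\frac\tau21_{\{x>\tau\}}-e^{-y}/\theta$. Hence $\Pr(X>\tau)\le e^{-y}/y+2\delta M/\tau$. The same argument applies to $(-X,-Y)$. ∎

## 5 Examples of stable learners with large error

By scaling, we take $M=1$ in this section. Let $p^*(m,\beta,\delta,\tau)$ be the supremum of $\Pr(|\mathrm{gen}(S)|>\tau)$ over all learning problems and all symmetric $(\beta,\delta)$-training-stable algorithms.

In our examples every label is $1$, and $c(h,(x,y))=|h(x)-y|/2$. Any $[0,1]$-valued function of the instance is then the cost of a classifier with values in $[-1,1]$. So we describe each algorithm by its costs.

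### 5.1 All three terms are needed

**Example 5.1** *A constant algorithm.* Let the instance be a fair bit, and let the cost equal that bit. This algorithm is $(0,0)$-training-stable, and $|\mathrm{gen}(S)|=|\Sigma|/(2m)$, where $\Sigma$ is a sum of $m$ fair signs. For $\tau\le1/8$, we have the standard estimate
$$\Pr(|\mathrm{gen}(S)|>\tau)\ge\tfrac3{16}e^{-64m\tau^2}.$$

If $m\tau^2\le1/16$, this follows from the Paley–Zygmund bound $\Pr(\Sigma^2>m/4)\ge3/16$. Otherwise let $\theta=8\tau\le1$, so that $m\theta^2>4$. By Paley–Zygmund, $e^{\theta\Sigma}>\frac12\cosh^m\theta$ with probability at least $\frac14(1+\tanh^2\theta)^{-m}\ge\frac14e^{-m\theta^2}$. On that event, $\theta\Sigma>0.43\,m\theta^2-\ln2\ge m\theta^2/4$, so $\Sigma>2m\tau$.

The term in $\beta$ is already known to be necessary for uniform stability [6, 11]. For completeness, we give a single-scale version of the ramp construction of [6].

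**Example 5.2** *A ramp.* Suppose $m\ge32$, $\tau<1/4$ and $\tau/\beta\le m/64$. Set $k=\lceil3m/4\rceil$ and $t=\lfloor4\tau/\beta\rfloor+1$, so that $k+t\le7m/8$. Let $p_j=2^{-m}\binom mj$, let $\pi=\sum_{j>k}p_j$, and let $n=\lfloor1/\pi\rfloor$.

Instances are uniform on $\{0,1\}^n$. Let $N_a$ count the training instances with a $1$ in position $a$, and put
$$c(f_S,x)=\max_a\ x_a\min\{1,\beta(N_a-k)_+\}.$$
One replacement changes every cost by at most $\beta$. So the algorithm is $(\beta,0)$-training-stable.

Suppose one count equals $k+t$ and all the others are at most $k$. Then $|\mathrm{gen}(S)|\ge\frac14\min\{1,\beta t\}>\tau$. The ratio $p_{j+1}/p_j=(m-j)/(j+1)$ is at most $1/3$ for $j\ge k$, and at least $1/7$ for $j<k+t$. Hence $p_{k+t}\ge\frac237^{1-t}\pi$, and the event has probability
$$np_{k+t}(1-\pi)^{n-1}\ge\frac{7^{1-t}}{3e}\ge\tfrac19e^{-8\tau/\beta}.$$

Parity is a familiar device for correlating leave-one-out errors. The next example adapts it so that the training error stays constant.

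**Example 5.3** *A centered parity rule.* Fix $0\le\rho\le r\le1/2$. An instance is $x=(\omega,\epsilon)$, where $\omega$ is uniform on $[0,1]$ and $\epsilon$ is an independent fair sign. Let $G=\{\omega\le r\}$ and $G_0=\{\omega>1-\rho\}$. Call $S$ *active* if it misses $G_0$. This has probability $q=(1-\rho)^m$.

If $S$ is active and $x\in G$, consider the set $U=(S\cup\{x\})\cap G$. Let $\Pi(U)$ be the product of its signs and $\bar\epsilon(U)$ their mean, and put
$$c(f_S,x)=\tfrac12+\tfrac14\Pi(U)\left(\epsilon-\bar\epsilon(U)\right).$$
In all other cases the cost is $1/2$.

The training points are almost surely distinct, and those in $G$ all have the same set $U$. So the training error is $1/2$, and Fact 3.4 applies.

The costs $c(f_S,u)$ and $c(f_{S^{i,u}},u)$ can differ only if $S^i$ misses $G_0$, $u\in G$, and $z_i\in G\cup G_0$. This has probability $(1-\rho)^{m-1}r(r+\rho)\le4qr^2$. So the algorithm is $(0,4qr^2)$-CV-stable.

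Now let $S$ be active, with $n$ points in $G$ whose signs sum to $\sigma$. A fresh instance in $G$ has cost $\frac12+\frac14\Pi(S\cap G)\frac{n-\epsilon\sigma}{n+1}$. Averaging over $\epsilon$ gives $|\mathrm{gen}(S)|=\frac r4\cdot\frac n{n+1}$. Therefore
$$\Pr(|\mathrm{gen}(S)|\ge r/8)\ge q\left(1-(1-r)^m\right).$$

**Theorem 5.4** *For all $m\ge2$, $\beta\ge\frac1{m-1}$, $0\le\delta\le1$ and $0<\tau\le\frac1{32}$,*
$$p^*(m,\beta,\delta,\tau)\ge\frac1{40}\max\left\{e^{-64m\tau^2},\ e^{-8\tau/\beta},\ \min\left\{1,\frac\delta{400\tau^2}\right\}\right\}.$$
*If only CV stability is required, the same bound holds for every $\beta\ge0$.*

**Proof:** If $m\tau^2\le1/32$, Example 5.1 gives $p^*\ge\frac3{16}e^{-2}>\frac1{40}$. So assume $m\tau^2>1/32$. Then $m\tau>1$ and $m>32$.

Example 5.1 supplies the first term. Example 5.2 supplies the second when $\tau/\beta\le m/64$. Otherwise the second term is at most $e^{-m/8}$, which is smaller than the first.

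For the third term, let $r=10\tau$ and $q=\min\{1,\delta/(4r^2)\}$. If $q<(1-r)^m$, then $q<e^{-10m\tau}$, which is again smaller than the first term. Otherwise choose $\rho\in[0,r]$ with $(1-\rho)^m=q$. Example 5.3 is then $(\beta,\delta)$-training-stable, and it gives $p^*\ge q(1-e^{-10})$.

The assumption $\beta\ge\frac1{m-1}$ was used only for overlap stability. ∎

Thus (1) is optimal in this range, up to constant factors and the constants in its exponents. In particular, assuming overlap stability cannot improve its form.

### 5.2 Exact constants

To attain the coefficient $1$ in Theorem 4.3, we need a more efficient example. As in hat-guessing puzzles, it gathers the errors on a small set of samples.

**Example 5.5** *Unseen features.* An instance consists of a uniform tag $\omega\in[0,1]$ and $n$ bits, all independent, where each bit equals $1$ with probability $r$. View the bits of $S$ as an $m\times n$ matrix, and put $\mu=n(1-r)^{m-1}$.

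For a list $U$ of instances, let $\phi(U;x)=1$ if $x$ has a $1$ in some position where every member of $U$ has a $0$. Otherwise let $\phi(U;x)=0$. Then $N=\sum_i\phi(S^i;z_i)$ counts the rows that contain the only $1$ of some column.

The expected number of columns with exactly one $1$ is $\mu mr$, so $\mathbf EN\le\mu mr$. Deleting such a column changes $N$ by at most $1$, and deleting any other column leaves $N$ unchanged. The Efron–Stein inequality, applied to the independent columns, gives $\mathrm{Var}(N)\le\mu mr$. An integer median $k$ of $N$ therefore satisfies
$$k\le2\mu mr,\qquad\mathbf E|N-k|\le\sqrt{\mu mr}.$$

For $x\notin S$, set $c(f_S,x)=\phi(S;x)$. On the training points, start from the values $\phi(S^i;z_i)$ and flip $|N-k|$ of them, so that exactly $k$ equal $1$. Among the eligible points, flip those with the smallest tags. This algorithm is symmetric and has training error $k/m$, so Fact 3.4 applies.

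By exchangeability, a given training point is flipped with probability at most $\sqrt{\mu r/m}$. Also, $\phi(S;u)\ne\phi(S^i;u)$ only if some position is $0$ throughout $S^i$ and is $1$ in both $z_i$ and $u$. This has probability at most $\mu r^2$. So the algorithm has CV stability
$$\left(0,\ \mu r^2+\sqrt{\mu r/m}\right).$$

If some column of $S$ is zero, then $\mathrm{Err}_D(f_S)\ge r$. Hence
$$\Pr\left(\mathrm{gen}(S)\ge(1-2\mu)r\right)\ge1-\left(1-(1-r)^m\right)^n\ge1-e^{-\mu(1-r)}.$$

**Theorem 5.6** *Let $m\to\infty$, and let $\tau=\tau(m)\to0$.*

1. *If $\lambda,K>0$ are fixed and $m\tau^2\to\infty$, then*
$$p^*\left(m,\lambda/m,e^{-Km},\tau\right)=\exp\left(-(2+o(1))\,m\tau^2\right).$$
2. *Suppose $\delta/\tau^2\to0$ and $m\delta\tau\to\infty$. Suppose also that $\beta\ge\frac1{m-1}$ and $\beta\ln(\tau^2/\delta)=o(\tau)$, as is the case for $\beta=\lambda/m$ with fixed $\lambda\ge2$. Then*
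$$p^*(m,\beta,\delta,\tau)=(1+o(1))\,\frac\delta{\tau^2}.$$

**Proof:** Fix $0<\varepsilon<1/3$. In each part we let $\varepsilon\to0$ at the end.

For part 1, apply Theorem 4.3 with $t_1=(1-3\varepsilon)\tau$ and $t_2=t_3=t_4=\varepsilon\tau$. The last three terms sum to $O(e^{-\varepsilon m\tau/(6\lambda)}+me^{-Km})$. Since $\tau\to0$, this is negligible beside the first term. The lower bound comes from the algorithm of Example 5.1 and the moderate deviation principle [5, Theorem 3.7.1]. For a sum $\Sigma$ of $m$ fair signs, that principle gives $\ln\Pr(|\Sigma|>2m\tau)\sim-2m\tau^2$ whenever $\tau\to0$ and $m\tau^2\to\infty$.

For the upper bound in part 2, let $y=\tau^2/\delta$, so that $y\to\infty$. Apply Theorem 4.3 with $t_3=(1-3\varepsilon)\tau$ and $t_1=t_2=t_4=\varepsilon\tau$. Both $m\tau^2=m\delta y$ and $\tau/\beta$ grow faster than $\ln y$, so the first two terms are $o(1/y)$. The fourth term is $3\tau/(\varepsilon y)=o(1/y)$. The third is $(1-3\varepsilon)^{-2}/y$.

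For the lower bound, use Example 5.5 with $r=(1+\varepsilon)\tau$. Take the largest $n$ for which $\mu\le(1-\varepsilon)\delta/r^2$. Consecutive values of $\mu$ differ by $(1-r)^{m-1}\le1/(mr)=o(\delta)$. So $\mu\sim(1-\varepsilon)\delta/r^2$, which tends to $0$. The CV failure probability is at most
$$(1-\varepsilon)\delta+\frac\delta{\sqrt{m\delta r}},$$
which is at most $\delta$ for large $m$. For large $m$ we also have $(1-2\mu)r>\tau$. Therefore
$$p^*\ge(1-o(1))\,\mu=(1-o(1))\,\frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac\delta{\tau^2}.$$
∎

**Remark 5.7** Part 1 concerns the hypotheses of [8, Theorem 4.4]. Restoring $M$, it shows that for moderate deviations the denominator $1440(\lambda+M)^2$ can be replaced by $(1+o(1))M^2/2$, whatever $\lambda$ is, and by no smaller constant.

## 6 Open questions

Our lower bounds involving $\delta$ need $\beta\ge M/(m-1)$ in order to be overlap-stable. Does overlap stability reduce the term $\delta M^2/\tau^2$ when $\beta$ is much smaller than $M/m$?

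Under weak hypothesis stability, Theorem 4.3 has the better dependence on $\beta$, and Theorem 4.4 has the better dependence on $\delta$. Is there a single bound that has both?

Our examples were not built to minimize empirical risk. What is the worst-case tail for a CV-stable algorithm that does?
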